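\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}

\title{Deterministically Cutting a Cake into Proportionally Fair, Possibly Disconnected Pieces with $O(n)$ Cuts and $O(n\log n)$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proportionally fair cake cutting for $n$ players in the Robertson-Webb model, where a player's piece may be a union of intervals. We give a deterministic protocol that uses $O(n)$ cuts and $O(n\log n)$ evaluations. Among deterministic protocols, it is asymptotically optimal in the number of cuts and in the total number of queries at the same time. The previous deterministic protocol with $O(n)$ cuts used $O(n^2)$ evaluations.
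\end{abstract}

\section{Introduction}

\subsection{Problem Description}
A cake, modeled as the interval $[0,1]$, is to be shared by $n$ players. Each player $p$ has a private probability measure $\mu_p$ on the cake, given by a nonnegative density. A \emph{piece} is a finite union of intervals. A protocol is \emph{proportional} if it always outputs disjoint pieces such that every player $p$ values her own piece at $1/n$ or more.

The protocol learns about the measures through two kinds of queries. A \emph{cut} asks a player to mark the end of a prefix of prescribed value. An \emph{evaluation} asks a player for her value of a prefix that has already been marked. Only cuts fragment the cake, so the literature uses two measures of cost: the number of cuts, and the total number of queries. We ask whether one deterministic protocol can be optimal for both.

\subsection{Previous Results}
We review the upper bounds first. Steinhaus \cite{steinhaus} reported a protocol of Banach and Knaster with $O(n^2)$ cuts, and asked how few cuts are needed. Even and Paz \cite{even-paz} gave a deterministic protocol with $O(n\log n)$ cuts and queries. They also gave a randomized protocol that uses $O(n)$ cuts and $O(n\log n)$ evaluations in expectation, and they conjectured that $O(n)$ cuts cannot be achieved deterministically. Sgall and Woeginger \cite{sgall-woeginger} achieved $O(n)$ cuts deterministically for the weaker guarantee $(1-\epsilon)/n$, with $\epsilon>0$ fixed.

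Arndt, Im, Moseley and Pruhs \cite{aimp} recently refuted the conjecture. Their Late-Early protocol is deterministic and proportional, and it uses $O(n)$ cuts and $O(n^2)$ evaluations. Shah \cite{shah} gave a randomized proportional protocol with disconnected pieces and $O(n)$ expected queries, strengthening an approximate protocol of Edmonds and Pruhs \cite{ep-balanced}.

The known superlinear lower bounds count cuts and evaluations together. Woeginger and Sgall \cite{woeginger-sgall} proved that $\Omega(n\log n)$ queries are needed by deterministic protocols that assign connected pieces. Edmonds and Pruhs \cite{edmonds-pruhs} proved the same bound for deterministic protocols with arbitrary pieces. Arndt, Pruhs and Tran \cite{apt} proved it for randomized protocols with connected pieces. One step of their proof replaces every evaluation by a cut, and none of these bounds says which kind of query has to carry the logarithmic factor.

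Thus one deterministic protocol was known to be optimal in cuts and another in total queries, and neither was optimal in the other measure.

\subsection{Our Results and Organization of the Paper}
We show that the two optima can be attained together when pieces need not be connected.

\begin{theorem}\label{thm:main}
In the Robertson-Webb model, with pieces that may be unions of intervals, there is a deterministic proportional protocol for $n$ players that uses $O(n)$ cuts and $O(n\log n)$ evaluations. In particular, its pieces consist of $O(n)$ intervals in total.
\end{theorem}

Every protocol needs $n-1$ cuts to form $n$ pieces. By \cite{edmonds-pruhs}, every deterministic protocol with $O(n)$ cuts needs $\Omega(n\log n)$ evaluations. So Theorem~\ref{thm:main} is tight. The Even-Paz protocol can be implemented with no evaluations \cite[Section 1.2]{aimp}, so the logarithmic factor can be placed on either kind of query.

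The proof reduces an instance with $n$ players to instances with $O(\log^6 n)$ players. After two applications of this reduction, the instances are small enough for the Late-Early protocol.

Evaluations alone can split an instance at any marked point, provided that one player may hold a real-valued weight on each side. Such weights must eventually be rounded, so the protocol needs a surplus that pays for the rounding. It is classical that a disagreement between players creates a surplus \cite{dubins-spanier,woodall}. A disagreement of size $1/\mathrm{poly}(n)$ creates enough. What remains in that case is to deal with players whose values concentrate between two adjacent marks.

The main difficulty is that disagreements can be arbitrarily small, and a new cut can expose an error far larger than any surplus found so far. We handle this with two tentative divisions. After the first, two cuts per player identify a prefix $M$ of the cake that serves as money. If the second division exposes an error above a threshold measured in this money, then that error is a disagreement that pays for all deficits of the \emph{first} division. Otherwise, adjusting the shares of $M$ cancels the errors of the \emph{second} division to first order, and a disagreement exposed by the first division pays for the rest.

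Section~\ref{sec:model} gives the model and our notation. Section~\ref{sec:construction} constructs the protocol and proves Theorem~\ref{thm:main}.

\section{The Cake Cutting Model}\label{sec:model}
Section~\ref{subsec:rw} defines the queries. Section~\ref{subsec:lots} introduces two ways to describe an unfinished division. Section~\ref{subsec:discussion} comments on the scope of the model.

\subsection{The Robertson-Webb Model \cite{robertson-webb,woeginger-sgall}}\label{subsec:rw}
A point is \emph{marked} if it is $0$, $1$, or the answer to an earlier cut. Players answer the following queries truthfully.
\begin{itemize}
\item Cut$(p,\alpha)$ returns the smallest $x$ with $\mu_p([0,x])=\alpha$.
\item Eval$(p,x)$, for a marked point $x$, returns $\mu_p([0,x])$.
\end{itemize}
From now on, every interval has marked endpoints, and we ignore overlaps in single points. An \emph{allocation} of an interval is a partition of it into intervals, each with an owner. Intervals that nobody needs may be given to arbitrary owners. A protocol outputs an allocation of $[0,1]$.

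A player evaluates an interval $I=[x,y]$ with two evaluations. With one further cut she marks a prefix of $I$ worth any given fraction of $\mu_p(I)$, where an answer to the left of $x$ is replaced by $x$. Hence any protocol can be run on $I$, for any list of players, at an extra cost of two evaluations per player. The list may contain repetitions. Players who value $I$ at zero need nothing and are left out of such a run.

\subsection{Lots and Plans}\label{subsec:lots}
A \emph{lot} is an interval $I$ together with a list of \emph{claims}. A claim $c$ has a weight $w_c\in(0,1]$ and is held by a player, whose measure we write as $\mu_c$. A player may hold several claims. A claim is \emph{whole} if $w_c=1$, and \emph{partial} otherwise. The \emph{weight} of the lot is $W=\sum_c w_c$, and the \emph{rate} of $c$ is
\[
r_c=\mu_c(I)/W .
\]
To \emph{settle} the lot is to allocate $I$ so that each claim $c$ receives value at least $w_cr_c$. A lot with $f$ partial claims has at most $W+f$ claims.

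A \emph{split} at a marked point $x\in I$ replaces the lot by two lots, on the parts of $I$ to the left and to the right of $x$. Each claim goes to one side, except that one claim may be divided into two claims with the same total weight. We require that \emph{no rate decreases}. A side that gets weight zero is dropped. Settling the new lots settles the old one, and a split adds at most two partial claims.

For a step function $h$, write $\mu_p(h)=\int h\,d\mu_p$, and let $\one_A$ be the indicator function of $A$. A \emph{plan} gives each player $p$ a nonnegative step function $s_p$ with marked breakpoints, called her \emph{share}, such that $\sum_p s_p\le 1$ everywhere. The \emph{value} of the plan to $p$ is $\mu_p(s_p)$.

\subsection{Discussion of the Model}\label{subsec:discussion}
We use the restrictive form of the queries, as in \cite{woeginger-sgall,apt,aimp}. Our upper bound therefore also holds when arbitrary points may be evaluated. Lots and plans are only bookkeeping, and the output is an actual partition of the cake. We do not impose the single-interval restriction of \cite{woeginger-sgall,apt}, and we claim nothing about protocols that obey it. The constants in our bounds are large, and we have not tried to optimize them.

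\section{The Upper Bound Construction}\label{sec:construction}

\subsection{Known Protocols and Basic Operations}
The construction uses one result without proof.

\begin{theorem}[{\cite[Theorem 1.1]{aimp}}]\label{thm:aimp}
In the Robertson-Webb model there is a deterministic proportional protocol for $k$ players that uses $O(k)$ cuts and $O(k^2)$ evaluations.
\end{theorem}

Regions of value zero are treated in \cite[Section 3.7]{aimp}. We apply Theorem~\ref{thm:aimp} only to restrictions of the players' own measures to intervals.

There are two ways to split a lot. The first prescribes the weights of the two sides, and is the step used by Even and Paz \cite{even-paz} and by Cseh and Fleiner \cite{cseh-fleiner}. The second prescribes the point, and needs no cuts.

\begin{lemma}\label{lem:split}
Consider a lot of weight $W$ on an interval $I$.
\begin{enumerate}
\item[(a)] For any $z\in(0,W)$, one cut and $O(1)$ evaluations per claim give a split whose left side has weight $z$.
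\item[(b)] Suppose that all rates are positive, and let $x\in I$ be marked. Let $u_c$ be the fraction of $\mu_c(I)$ that lies to the left of $x$. Then $O(1)$ evaluations per claim give a split at $x$. If its left side has weight $z$, then $u_c\ge z/W$ for all claims on the left and $u_c\le z/W$ for all claims on the right.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we order the claims and lay them along $(0,W]$ as consecutive segments of lengths $w_c$. The portion $(0,z]$ goes left and the rest goes right. No rate decreases if the left claims value the left side at $(z/W)\mu_c(I)$ or more, and the right claims value it at $(z/W)\mu_c(I)$ or less.

For (a), each claim cuts $I$ at the fraction $z/W$ of its value. Order the claims by their cuts from left to right, and split at the cut of the last claim that has weight on the left.

For (b), order the claims by nonincreasing $u_c$, and let $u(y)$ be the number $u_c$ of the claim at position $y$. The set of $y$ with $u(y)\ge y/W$ is an initial segment of $(0,W]$. Let $z$ be its supremum, or $0$ if it is empty. Since $u$ is nonincreasing, $u(y)\ge z/W$ for $y<z$ and $u(y)\le z/W$ for $y>z$.
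\end{proof}

\begin{lemma}[\cite{cseh-fleiner}]\label{lem:cf}
Let $D$ be a positive integer. A lot of weight $W$ with $k$ claims, whose weights are multiples of $1/D$, can be settled with $O(k\log(2+DW))$ queries.
\end{lemma}

\begin{proof}
A lot with one claim is given to that claim. Otherwise apply Lemma~\ref{lem:split}(a) with $z=\lfloor DW/2\rfloor/D$ and recurse. The depth is $O(\log(2+DW))$. A split does not increase the number of claims minus the number of lots. So at each depth, the lots with two or more claims have at most $2k$ claims in total.
\end{proof}

For $D=1$ this is the Even-Paz protocol, and each claim receives one interval.

The next lemma averages two allocations. It rests on the step of Fink's protocol \cite{fink}. Dividing the intervals of a common refinement also appears in \cite{ep-balanced}, and Shah \cite[Lemma 10]{shah} uses a randomized version with arbitrary weights.

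\begin{lemma}\label{lem:overlay}
Let $X$ and $Y$ be allocations of $I$ with $m$ intervals in total. With $O(m)$ queries we can find an allocation with at most $3m$ intervals in which every owner receives at least $3/4$ of her value in $X$ plus $1/4$ of her value in $Y$.
\end{lemma}

\begin{proof}
The common refinement has at most $m$ intervals. The $X$-owner of each one cuts it into four parts of equal value to her. The $Y$-owner takes the part she values most, and the $X$-owner keeps the rest.
\end{proof}

\subsection{Reduction to Small Instances}\label{subsec:small}
Theorem~\ref{thm:main} will follow from the reduction below. For the rest of the paper, let
\[
b=\lceil(\log_2 n)^6\rceil .
\]

\begin{theorem}\label{thm:reduction}
Let $e:(0,\infty)\to[1,\infty)$ be nondecreasing, and allow pieces to be unions of intervals. Suppose that a deterministic proportional protocol $\mathcal P$ uses $O(k)$ cuts and $O(k\,e(k))$ evaluations for $k$ players. Then there is a deterministic proportional protocol that uses $O(n)$ cuts and $O(n\log n+n\,e(8b))$ evaluations for $n$ players.
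\end{theorem}

Fix $\mathcal P$ and $e$. A procedure is \emph{within budget} if it uses $O(n)$ cuts and $O(n\log n+n\,e(8b))$ evaluations. We assume that $n$ exceeds a sufficiently large constant, since the Even-Paz protocol handles smaller $n$.

The protocol $\mathcal P$ only handles equal weights. We first show that a few partial claims add little to its cost.

\begin{lemma}\label{lem:mixed}
Consider a lot of weight $W$ with $f$ partial claims, whose weights are multiples of $1/D$ for an integer $D$. Let $L=\log_2(2+DW)$. The lot can be settled with $O(W+(f+1)L^6)$ cuts and $O(W e(W)+(f+1)L^6)$ evaluations.
\end{lemma}

\begin{proof}
Suppose first that $W\in\{1,4,16,\dots\}$. For such lots we prove the bounds with $L^5$ in place of $L^6$. If $W\le4(f+1)$, then Lemma~\ref{lem:cf} settles the lot with $O((f+1)L)$ queries and intervals.

Otherwise there are at least $W-f>3W/4$ whole claims. Choose $3W/4$ of them, and let $\mathcal P$ compute a proportional allocation $X$ of the entire interval among them. The other claims form a lot of weight $W/4$ on the same interval. Settle it recursively to get $Y$. A chosen claim has value at least $4r_c/3$ in $X$, and any other claim has value at least $4w_cr_c$ in $Y$. So Lemma~\ref{lem:overlay} settles the lot.

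Suppose that the recursion takes $t\ge1$ steps. Then $4^t\le W/(f+1)$. Let $m_i$ be the number of intervals returned at depth $i$. We have $m_t=O((f+1)L)$ and $m_i\le3m_{i+1}+O(W/4^i)$, and so
\[
m_i=O\big(W/4^i+3^{t-i}(f+1)L\big).
\]
The calls to $\mathcal P$ use $O(W)$ cuts and $O(We(W))$ evaluations in total. All other steps use $O(W+3^t(f+1)L)$ queries. Since $3\le4^{4/5}$,
\[
3^t(f+1)L\le W^{4/5}\big((f+1)L^5\big)^{1/5}\le W+(f+1)L^5 ,
\]
as required.

Now let $W$ be arbitrary. While the remaining weight is at least $1$ and is not a power of $4$, use Lemma~\ref{lem:split}(a) to split off the largest power of $4$ below it. Each split removes at least a quarter of the remaining weight. So there are $O(L)$ splits, which use $O(W+(f+L)L)$ queries in total. They produce $O(L)$ lots with $f+O(L)$ partial claims in total, and all weights remain multiples of $1/D$. If the last lot has weight less than $1$, then all its claims are partial, and we settle it by Lemma~\ref{lem:cf}. We settle the other lots as above. Summing the costs proves the lemma.
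\end{proof}

Call a family of lots \emph{cheap} if it has $O(n/b)$ lots and $O(n/b)$ partial claims, each lot has weight at most $8b$, and the weights within each lot have a common denominator $n^{O(1)}$. For these lots $L^6=O(b)$. By Lemma~\ref{lem:mixed}, a cheap family can be settled within budget.

Call a plan \emph{simple} if the cake can be partitioned into $O(n/b)$ intervals, on each of which the following hold.
\begin{itemize}
\item Every share is a rational constant with denominator $n^{O(1)}$.
\item Either all shares are zero, or some share $s$ is at least $1/(8b)$ and at most three players have a share other than $0$ or $s$.
\end{itemize}

\begin{lemma}\label{lem:plan}
Given a simple plan, we can give every player $p$ a piece of value at least $\mu_p(s_p)$ within budget. Intervals on which all shares are zero are not used.
\end{lemma}

\begin{proof}
On each interval $I$ of the partition that has a nonzero share, form a lot in which $p$ has total weight $s_p/s$. Break this weight into whole claims and at most one partial claim. The lot has weight at most $1/s\le8b$ and at most three partial claims, so these lots form a cheap family. The claims of $p$ have rate at least $s\mu_p(I)$. Settling the lot therefore gives her at least $s_p\mu_p(I)$.
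\end{proof}

\subsection{Large Disagreements}\label{subsec:large}
In this section we show how to finish once two players disagree by at least $n^{-14}$ on some interval. We begin with a constant-factor approximation. As in \cite{sgall-woeginger}, it uses linearly many cuts, but we also need a near-linear bound on its evaluations. The analysis uses a potential function in the style of Rosenthal \cite{rosenthal}.

\begin{lemma}\label{lem:twothirds}
Suppose that $k$ players value an interval $I$ positively. With $O(k)$ cuts and $O(k\log(2k))$ evaluations, we can partition $I$ into $O(k)$ intervals and give each player $p$ a different one, of value at least $\frac23\mu_p(I)/k$.
\end{lemma}

\begin{proof}
Scale the measures so that $\mu_p(I)=k$, and let $K=1000$. We maintain a partition of $I$ into intervals called cells. Each player is either waiting or a resident of one cell. Let $k_A$ be the number of residents of cell $A$. A resident $p$ of $A$ has a \emph{record} $a_p$ with $0<a_p\le\mu_p(A)$. At the start there is one cell and everyone is waiting. Repeatedly apply the first applicable rule.
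\begin{enumerate}
\item \textbf{Halve.} If a cell has $2K$ residents, each of them cuts it in half. Divide the cell at the $K$th cut from the left. The $K$ players with the leftmost cuts move to the left part, and the others to the right part. Halve all their records.
\item \textbf{Leave.} If a resident $p$ of $A$ has $a_p<\frac23k_A$, she returns to waiting.
\item \textbf{Join.} A waiting player $p$ finds a cell $A$ with $\mu_p(A)\ge\frac56(k_A+1)$. She joins it, with this lower bound as her record.
\end{enumerate}

A join is possible as long as there have been at most $k/5$ halvings. Indeed, then $\sum_A(k_A+1)\le 6k/5$, so $\mu_p(I)\ge\frac56\sum_A(k_A+1)$. If a range of consecutive cells satisfies this inequality, then so does one of its two halves. Binary search therefore finds a suitable cell with $O(\log(2k))$ evaluations.

Consider any moment at which there have been $j$ joins. There have been at least $j-k$ leaves. There have been at most $j/K$ halvings, because $\sum_A\max(k_A-K,0)$ drops by $K$ in a halving, rises by at most $1$ in a join, and does not rise in a leave. Let
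\[
\Phi=\sum_{\text{residents }p}\ln a_p-\sum_A\ln(k_A!).
\]
Initially $\Phi=0$. Records never exceed $2K$, so $\Phi\le k\ln(2K)$ throughout. A join changes $\Phi$ by $\ln\frac56$. A leave raises it by more than $\ln\frac32$. A halving changes it by $\ln\big(\binom{2K}{K}4^{-K}\big)\ge-\ln(2K+1)$. Hence
\[
j\ln\tfrac56+(j-k)\ln\tfrac32-\tfrac jK\ln(2K+1)\le k\ln(2K).
\]
This gives $j\,(\ln\frac54-\frac{\ln 2001}{1000})\le k\ln3000$, and so $j\le38k$. There are thus at most $38k/K<k/5$ halvings. Every join is therefore possible, and the process stops within the stated query bounds.

At the end, every player $p$ is a resident of a cell $A$ with $k_A<2K$ and $\mu_p(A)\ge\frac23k_A$. Run the Even-Paz protocol in each occupied cell, at a cost of $O(1)$ queries per player.
\end{proof}

Next we send claims to the cells of a given partition, using evaluations only. We split only when both sides are large, which keeps the number of partial claims small.

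\begin{lemma}\label{lem:route}
Consider a lot of weight $W>b$ with positive rates and at most $2W$ claims, whose interval is partitioned into $m$ cells. With no cuts, $O(W\log(2m))$ evaluations and at most $3W/b$ splits, we can divide it into lots such that the interval of every lot of weight greater than $b$ is a single cell.
\end{lemma}

\begin{proof}
Call a subinterval $U$ of a lot \emph{thin} if the claims with $\mu_c(U)/r_c>b$ have total weight at most $b$. Rates do not decrease in a split, so the part of a thin interval that lies in a later lot is thin for that lot. If the entire interval of a lot is thin, then the lot has weight at most $b$, because $\mu_c(U)/r_c$ then equals that weight for every claim.

We maintain \emph{active} lots, each of weight greater than $b$. Each has a \emph{window} of consecutive cells, such that the part of the lot to the left of the window is thin, and so is the part to the right. Initially the given lot is active and its window contains all cells.

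Suppose that an active lot of weight $W'$ has a window with at least two cells. Let $x$ be the cell boundary that halves the window. Compute the split at $x$ from Lemma~\ref{lem:split}(b), with left weight $z$, without yet performing it.
\begin{itemize}
\item Suppose that $z\le b$. Every claim with $u_cW'>b$ lies wholly on the left, so these claims have total weight at most $b$. Thus everything to the left of $x$ is thin. Keep the lot, and replace its window by the right half.
\item Otherwise, if $W'-z\le b$, keep the lot and replace its window by the left half. This is valid by symmetry.
\item Otherwise perform the split. Both new lots are active, each with its half of the window.
\end{itemize}
Once a window is a single cell, split the lot at both ends of that cell. The outer lots have thin intervals, so they have weight at most $b$.

At most $W/b$ active lots reach this last step, so there are at most $3W/b$ splits in all. The windows are halved $O(\log(2m))$ times, and at each depth there are $O(W)$ claims, each making $O(1)$ evaluations.
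\end{proof}

Lemma~\ref{lem:route} need not make progress, since nearly all claims may end up in a few cells. But if the cells come from Lemma~\ref{lem:twothirds}, then in that event most claims can be served twice: once in the cell they were sent to, and once in the cell they were originally given. The next proof uses this observation.

\begin{lemma}\label{lem:precise}
Let $D=n^{O(1)}$ be a positive integer. Consider a lot of weight at most $n$, with positive rates and at most two partial claims. Within budget, we can give every claim $c$ value at least $(w_c-n/D)r_c$.
\end{lemma}

\begin{proof}
We process lots recursively. A lot of weight $W$ with $f$ partial claims is \emph{terminal} if $W\le b$ or $f\ge W/100$. Terminal lots are set aside until the end.

Consider a nonterminal lot on an interval $I$, with rates $r_c$. Apply Lemma~\ref{lem:twothirds} to its whole claims, of which there are at most $W$. This partitions $I$ into $O(W)$ cells and gives each whole claim its own \emph{home} cell, of value at least $\frac23r_c$. Apply Lemma~\ref{lem:route} with these cells. Call a resulting lot \emph{light} if its weight is at most $b$, and \emph{heavy} otherwise. If the light lots have total weight at least $W/10$, recurse on all the resulting lots.

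Otherwise we settle the lot on $I$ at once. Call one of its claims \emph{good} if it is whole, it was not divided, it was sent to a heavy lot, and its home is not the cell of a heavy lot. The number of claims that are not good is at most
\[
\frac W{100}+\frac{3W}b+\frac W{10}+\frac Wb\le\frac W6 .
\]
We build two allocations of $I$, each with $O(W)$ intervals.
\begin{itemize}
\item In $X$, each good claim receives its home. In addition, the cell of each heavy lot is divided among the good claims sent there, by Lemma~\ref{lem:twothirds}. Their number is at most the weight of that lot, and their rates have not decreased. So each gains another $\frac23r_c$, for a total of at least $\frac43r_c$.
\item In $Y$, the interval $I$ is divided among the claims that are not good, by Lemma~\ref{lem:twothirds}. Each receives at least $\frac23\mu_c(I)/(W/6)=4r_c$.
\end{itemize}
Lemma~\ref{lem:overlay} now gives every claim at least $r_c\ge w_cr_c$.

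In either case, the work on this lot uses $O(W)$ cuts, $O(W\log n)$ evaluations and at most $3W/b$ splits. Light lots are terminal, so the nonterminal lots at depth $i$ have total weight at most $(9/10)^in$. Over all depths this is at most $10n$. The recursion is thus within budget and makes at most $30n/b$ splits. It leaves $O(n/b)$ terminal lots with $O(n/b)$ partial claims in total.

In each terminal lot, round the weights down to multiples of $1/D$ and discard claims of weight zero. This does not decrease any rate. The terminal lots that had weight at most $b$ now form a cheap family. Each other terminal lot had some number $f$ of partial claims and at most $101f$ claims in all, so Lemma~\ref{lem:cf} settles it with $O(f\log n)$ queries. All terminal lots are therefore settled within budget.

Before rounding, the descendants of an original claim $c$ have total weight $w_c$ and rates at least $r_c$. Fewer than $n$ claims are changed by rounding, and each loses weight less than $1/D$. The guarantee follows.
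\end{proof}

\begin{lemma}\label{lem:large}
Given an interval on which the values of two players differ by at least $n^{-14}$, we can find a proportional allocation within budget.
\end{lemma}

\begin{proof}
Let $\eta=n^{-14}/16$. For one endpoint $x$ of the interval, the numbers $u_p=\mu_p([0,x])$ of the two players differ by at least $8\eta$. Consider the lot on $[0,1]$ with one whole claim per player. Compute its split at $x$ from Lemma~\ref{lem:split}(b), and let $z$ be the left weight. One of the two players, say $p$, has $|u_p-z/n|\ge4\eta$. Exchanging the roles of left and right if necessary, assume that $u_p\ge z/n+4\eta$.

Discard this split. Lower the weight of $p$ to $1-\eta$, so that the lot has weight $W=n-\eta$, and split it at $x$. Let $z'$ be the new left weight. We claim that $z'/W\le z/n+\eta$. This is clear if $z'/W\le z/n$. Otherwise every claim on the new left side has $u_c>z/n$, so it was wholly on the left before. Then $z'\le z$, and $z'/W\le z/W\le z/n+\eta$.

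It follows that $u_p\ge z'/W+3\eta$. So $p$ is wholly on the left, with rate $u_p/z'\ge(1+3\eta)/W$. All other rates are at least $1/W$. Apply Lemma~\ref{lem:precise} to both sides with $D=32n^{16}$, so that $n/D=\eta/(2n)$. Player $p$ receives at least $(1-2\eta)(1+3\eta)/W\ge1/n$. Every other player holds at most two claims, of total weight $1$, and so receives at least $(1-\eta/n)/W=1/n$.
\end{proof}

\subsection{Small Disagreements}\label{subsec:tiny}
We now describe the protocol of Theorem~\ref{thm:reduction} from its first query. Set
\[
T=n^{10},\qquad \tau=\frac{8n^2}{T}=8n^{-8},\qquad \gamma=\frac1{4n^2T}=\tfrac14n^{-12}.
\]

\paragraph{The first plan.}
Fix a player $q$. Partition the others arbitrarily into groups $G_1,G_2,\dots$ with sizes between $b$ and $2b$, and let $\kappa_j=|G_j|/(n-1)$. Player $q$ cuts the cake, from left to right, into intervals $A_1,A_2,\dots$ with $\mu_q(A_j)=\kappa_j$. In the first plan, $q$ has share $1/n$ everywhere, and each $p\in G_j$ has share
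\[
\sigma_p=\frac{1}{n\kappa_j}\one_{A_j}.
\]
The shares sum to $1$, and the plan is simple. Each $p\in G_j$ evaluates $A_j$. Her \emph{deficit} is $d_p=\max(0,\,1/n-\mu_p(\sigma_p))$, and we set $d_q=0$. If $p\in G_j$ and $d_p>0$, then
\begin{equation}\label{eq:deficit}
\mu_q(A_j)-\mu_p(A_j)=n\kappa_jd_p\ge d_p .
\end{equation}
If all deficits are zero, we finish by Lemma~\ref{lem:plan}. If some deficit is at least $n^{-14}$, we finish by Lemma~\ref{lem:large}. Assume that neither happens.

\paragraph{Two prefixes.}
Ask Cut$(p,2nd_p)$ for every $p$. Let $S$ be the prefix that ends at the rightmost answer, and let $p_1$ be a player who gave that answer. Then
\begin{equation}\label{eq:S}
\mu_p(S)\ge2nd_p\quad\text{for all }p,\qquad\text{with equality for }p_1 .
\end{equation}
Players with no deficit answer $0$. Hence $d_{p_1}>0$ and $p_1\ne q$.

Everyone evaluates $S$. We have $\mu_{p_1}(S)<2n^{-13}$, so if some player values $S$ above $n^{-12}$, we finish by Lemma~\ref{lem:large}. Otherwise ask Cut$(p,T\mu_p(S))$ for every $p$. Let $M$ be the prefix that ends at the rightmost answer, given by a player $p_2$. Everyone evaluates $M$, and we write $m_p=\mu_p(M)$. Then
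\begin{equation}\label{eq:M}
m_p\ge T\mu_p(S)\quad\text{for all }p,\qquad\text{with equality for }p_2 .
\end{equation}
We have $m_{p_2}\le n^{-2}$, so if $m_q>1/n$, we again finish by Lemma~\ref{lem:large}. Otherwise $m_q<\mu_q(A_1)$. Also $m_{p_1}>\mu_{p_1}(S)$. Since $S$, $M$ and $A_1$ are prefixes, we conclude that
\[
S\subseteq M\subseteq A_1 .
\]

Define a \emph{trade} to be a player $p\ne q$ together with a step function $h$ such that
\[
\mu_q(h)=0\qquad\text{and}\qquad\mu_p(h)\ge\tau m_p .
\]
Here $h$ must have at most four breakpoints, all marked, and its values must be rationals in $[-1,1]$ with denominator at most $n$. The next lemma shows that any trade repairs the first plan.

\begin{lemma}\label{lem:trade}
Given $S$ and $M$ as above and a trade $(p,h)$, we can find a proportional allocation within budget.
\end{lemma}

\begin{proof}
We modify the first plan in three steps. After each step, every player $i$ still has value at least $1/n-d_i$.

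First, replace the shares of both $p$ and $q$ by their average $(\sigma_p+1/n)/2$. The value of $q$ remains $1/n$, because $\mu_q(\sigma_p)=1/n$. The value of $p$ remains at least $1/n-d_p$. Both now have share at least $1/(2n)$ everywhere.

Second, add $h/(4n)$ to the share of $p$ and subtract it from the share of $q$. The value of $q$ does not change, and $p$ gains at least $\tau m_p/(4n)$. Spend this gain by lowering the share of $p$ on $M$ by $\tau/(4n)=2n/T$. All shares remain nonnegative, and on $M$ they now sum to $1-2n/T$.

Third, set all shares on $S$ to zero. Since $S\subseteq A_1$, only players in $G_1\cup\{p,q\}$ are affected, and such a player $i$ loses at most $\mu_i(S)$. Raise the share of each of these players on $M\setminus S$ by $2/T$. By \eqref{eq:M}, player $i$ gains at least $(2/T)(T-1)\mu_i(S)\ge\mu_i(S)$. The shares still sum to at most $1$.

We have added $O(1)$ breakpoints, and the members of each group other than $p$ still have identical shares. Outside $S$, these shares have not decreased. So the new plan is simple, and we carry it out by Lemma~\ref{lem:plan}, leaving $S$ unused. Finally, apply Lemma~\ref{lem:twothirds} on $S$ to the players who value it positively. By \eqref{eq:S}, each player $i$ gains at least $\frac23\mu_i(S)/n\ge d_i$.
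\end{proof}

It remains to show that if no trade turns up, then a second plan succeeds.

\begin{lemma}\label{lem:second}
Given $S$ and $M$ as above, $O(n)$ cuts and $O(n\log n)$ evaluations suffice to find either a trade or a simple plan of value at least $1/n$ to every player.
\end{lemma}

\begin{proof}
If $m_p=0$ for some $p\ne q$, then $(p,0)$ is a trade. So assume that $m_p>0$ for all $p\ne q$. Let $R=[0,1]\setminus M$.

\smallskip\noindent\emph{Step 1: Freeing a share of $M$.}
Let $Z$ be a set of exactly three players that contains $q$, $p_1$ and $p_2$. Start by giving each of them share $1/n$ everywhere. Let $G_i$ be the group of $p_1$, and let $h=\kappa_i-\one_{A_i}$. Then $\mu_q(h)=0$. By \eqref{eq:deficit} and \eqref{eq:S},
\[
\mu_{p_1}(h)\ge d_{p_1}=\mu_{p_1}(S)/(2n).
\]
Make three changes.
\begin{enumerate}
\item Add $h/(2n)$ to the share of $p_1$, and subtract it from the share of $q$.
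\item Move a share $1/(4n^2)$ of $S$ from $p_1$ to $p_2$.
\item Lower the share of $p_2$ on $M$ by $\gamma$.
\end{enumerate}
The first change costs $q$ nothing, and it gives $p_1$ at least what the second takes from her. By \eqref{eq:M}, the second change gives $p_2$ exactly what the third takes from her. So every member of $Z$ has value at least $1/n$, also when $p_2$ equals $p_1$ or $q$. Each has share at least $1/(4n)$ everywhere. Their shares sum to $3/n$ on $R$, and to $3/n-\gamma$ on $M$.

\smallskip\noindent\emph{Step 2: Cutting again.}
Choose integers $\ell_1,\dots,\ell_N$ between $b$ and $2b$ that sum to $n-3$. Let $\lambda_j=\ell_j/(n-3)$, so that $\lambda_j\ge1/n$. Player $q$ cuts $R$ into consecutive intervals $R_j$, and $M$ into consecutive intervals $M_j$, with
\[
\mu_q(R_j)=\lambda_j\mu_q(R)\qquad\text{and}\qquad\mu_q(M_j)=\lambda_jm_q .
\]
Some of these intervals may be empty. For a range $J$ of consecutive indices, let $R_J$ and $M_J$ be the corresponding unions, and let $\ell_J$ and $\lambda_J$ be the corresponding sums.

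To \emph{test} a player $p\notin Z$ on $J$, we have her evaluate $R_J$ and $M_J$, and we check that
\begin{equation}\label{eq:test}
|\mu_p(R_J)-\lambda_J\mu_p(R)|\le\tau m_p
\qquad\text{and}\qquad
|\mu_p(M_J)-\lambda_Jm_p|\le\tau m_p .
\end{equation}
If a test fails, then $p$ forms a trade with one of the functions $\pm(\one_{R_J}-\lambda_J\one_R)$ and $\pm(\one_{M_J}-\lambda_J\one_M)$, and we stop. So assume that all the tests below succeed. Define
\[
x_p(J)=\frac{\mu_p(R_J\cup M_J)-\lambda_J}{m_p}.
\]
This quantity is additive in $J$, and it is zero on the full range. If $p$ has been tested on $J$, then $|x_p(J)|\le2\tau$.

\smallskip\noindent\emph{Step 3: Forming new groups.}
We halve the range of indices recursively. Each range $J$ receives a set $H_J$ of $\ell_J$ players and a real number $\theta_J$, such that
\[
x_p(J)\ge\theta_J\qquad\text{for all }p\in H_J .
\]
The full range receives all players outside $Z$ and the number $0$. Suppose that $J$ has halves $J'$ and $J''$. Test every player of $H_J$ on both halves. Let $H_{J'}$ consist of the $\ell_{J'}$ players with the largest values of $x_p(J')$, and let $\theta_{J'}$ be the smallest of their values. Let $H_{J''}$ consist of the other players, and let $\theta_{J''}=\theta_J-\theta_{J'}$. Every $p\in H_{J''}$ has $x_p(J')\le\theta_{J'}$, so $x_p(J'')\ge\theta_{J''}$ as required.

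Each player is tested $O(\log n)$ times. At the end we have groups $H_1,\dots,H_N$ and numbers $\theta_1,\dots,\theta_N$ with $\sum_j\theta_j=0$. In each halving, $|\theta_{J'}|\le2\tau$ and $|\theta_{J''}|\le|\theta_J|+2\tau$. Hence $|\theta_j|\le2\tau\lceil\log_2n\rceil\le n\tau$.

\smallskip\noindent\emph{Step 4: The second plan.}
Let $t_j$ be $\theta_j/\lambda_j$ rounded up to a multiple of $\gamma/2$. Then $|t_j|\le n^2\tau+\gamma\le1/(4n)$. Give each $p\in H_j$ the share
\[
s_p=\frac{\one_{R_j}+(1+\gamma-t_j)\one_{M_j}}{n\lambda_j}.
\]
The members of $Z$ keep their shares from Step 1, except that we add $(1-3/n)t_j$ to the share of $q$ on each $M_j$.

All shares are nonnegative. Since $\ell_j/(n\lambda_j)=1-3/n$, the shares sum to $1$ on $R_j$. On $M_j$ they sum to
\[
(1-3/n)(1+\gamma)+3/n-\gamma\le1 .
\]
There are $O(n/b)$ breakpoints, and all shares are rational with denominator $n^{O(1)}$. On each $R_j$ and each $M_j$, the only players outside $Z$ with a nonzero share are those of $H_j$. Their common share is at least $1/(2n\lambda_j)\ge1/(8b)$. So we have a simple plan.

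It remains to check the values. Relative to Step 1, the value of $q$ changes by
\[
(1-3/n)\,m_q\sum_jt_j\lambda_j\ \ge\ (1-3/n)\,m_q\sum_j\theta_j=0 ,
\]
and the other members of $Z$ are unaffected. Now let $p\in H_j$. By \eqref{eq:test}, we have $\mu_p(M_j)=(\lambda_j+y)m_p$ for some $y$ with $|y|\le\tau\le\lambda_j/2$. Therefore
\begin{align*}
n\lambda_j\,\mu_p(s_p)
&=\mu_p(R_j\cup M_j)+(\gamma-t_j)\mu_p(M_j)\\
&\ge\lambda_j+\theta_jm_p+\Big(\frac\gamma2-\frac{\theta_j}{\lambda_j}\Big)(\lambda_j+y)m_p\\
&=\lambda_j+m_p\Big(\frac\gamma2(\lambda_j+y)-\frac{\theta_jy}{\lambda_j}\Big)\\
&\ge\lambda_j+m_p\Big(\frac\gamma{4n}-n^2\tau^2\Big)\\
&=\lambda_j+m_p\Big(\frac1{16n^{13}}-\frac{64}{n^{14}}\Big).
\end{align*}
For $n\ge1024$ this is at least $\lambda_j$, and so $\mu_p(s_p)\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Building the first plan and the two prefixes takes $O(n)$ queries. If the protocol exits during this stage, it finishes by Lemma~\ref{lem:plan} or Lemma~\ref{lem:large}. Otherwise it applies Lemma~\ref{lem:second}. If this returns a trade, it finishes by Lemma~\ref{lem:trade}. If this returns a plan, it finishes by Lemma~\ref{lem:plan}. In every case the protocol is deterministic, stays within budget, and returns a proportional allocation.
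\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:aimp}, the hypothesis of Theorem~\ref{thm:reduction} holds with $e(k)=1+k$. We obtain a deterministic proportional protocol with $O(n)$ cuts and $O(n\log^6n)$ evaluations. This protocol satisfies the hypothesis with $e(k)=(\log_2(2+k))^6$. A second application of Theorem~\ref{thm:reduction} gives a protocol with $O(n)$ cuts and
\[
O\big(n\log n+n(\log\log n)^6\big)=O(n\log n)
\]
evaluations. All endpoints in its output are marked, so the output has $O(n)$ intervals.
\end{proof}

\end{document}
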